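# Rule Extraction and Decidable Verification for Monotone GNNs with Global Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) use global readout to classify whole graphs, and readout makes their verification undecidable in general. Without readout, every monotone GNN classifier is known to have an equivalent Datalog program, and extraction algorithms exist for networks with non-negative weights. However, these results rest on locality, and their extension to graph-level prediction has been posed as an open problem. We give an algorithm that computes an equivalent non-recursive Datalog program for any monotone GNN with readout, rational weights of either sign, ReLU activations, and sum, mean or max aggregation. Containment and equivalence of such networks are therefore decidable, over graphs of all sizes and degrees. We also determine where the result stops. Monotonicity itself is undecidable, and neither two-variable counting logic nor non-negative weights suffice to express the monotone classifiers. Finite programs need not exist under the weaker assumption of preservation under embeddings, or for monotone subgraph GNNs.

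## 1 Introduction

Graph neural networks are used to classify vertices, predict links, and classify entire graphs. They pass messages along edges, and often also aggregate over all vertices at once. This second operation, *global readout*, is how a GNN produces a graph-level prediction. It also increases the expressive power of vertex classifiers (Barceló et al. 2020).

That power makes the models hard to explain and verify. GNNs with readout express first-order properties outside $\mathrm C^2$, the two-variable logic with counting (Hauke and Wałęga 2026; Funk and Kojelis 2026). It is undecidable whether such a network accepts any input at all (Benedikt et al. 2024).

Much more is known about local GNNs that are *monotone*, meaning that adding facts never withdraws a prediction. Tena Cucala et al. (2022; 2023) compute equivalent Datalog programs for networks with non-negative weights and max or sum aggregation. Morris, Tena Cucala, and Cuenca Grau (2025) do so for link predictors that decode with a scoring function. These algorithms cap the number of neighbours that can matter, and test each candidate rule by running the network on its body. We use versions of both techniques.

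Wałęga and Cuenca Grau (2026a; 2026b) replace the restriction on weights by a semantic one. They show that local GNN classifiers preserved under embeddings, injective homomorphisms, or homomorphisms are definable in corresponding existential modal logics. Their proof unravels the input into a tree of bounded height and applies a non-constructive well-quasi-ordering argument. They leave graph-level prediction as an open problem, and note that global mechanisms and edge features fall outside their framework.

With readout, unravelling changes the output, and there is no general preservation theorem to fall back on. On finite structures, even a monotone first-order query can require infinitely many rules (Ajtai and Gurevich 1994). Moreover, knowing that a finite program exists does not tell us how to find it. An extraction algorithm must recognise that no rule is missing, which is an instance of an undecidable verification problem.

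**Our Contribution.** We show that an equivalent program can be computed for every monotone GNN with readout whose operations are semialgebraic (Theorem 9). This covers graph, vertex and link prediction on graphs with edge types. It yields decision procedures for containment and equivalence, and a computable bound on the size of a smallest graph on which two monotone networks disagree (Corollary 10). Along the way, we show that the program exists for arbitrary aggregation and combination functions (Theorem 7).

The main tool is a first-order certificate that allows a graph to be cut into shallow trees attached to a bounded set of vertices. Proof search finds the certificates, and real algebra handles the shallow graphs.

We also show that the other parts of the local theory do not survive readout. Preservation under embeddings does not give a finite program, and monotone classifiers have neither a modal nor a non-negative-weight normal form. Thus, among the three preservation properties above, exactly the last two guarantee finite programs at graph level.

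## 2 Background

**Graphs.** Fix a finite signature of unary and binary predicates. A *graph* $G$ consists of a non-empty vertex set $V(G)$, of size $|G|$, and a set of facts over it. Our proofs use infinite graphs, but inputs to GNNs are finite. A *class* is an isomorphism-closed set of finite graphs.

The label $\lambda(v)$ records the unary facts and loops at $v$. For $u\ne v$, the label $\tau(u,v)$ records which facts $R(u,v)$ and $R(v,u)$ hold. If at least one holds, then $u$ and $v$ are *neighbours*, $uv$ is an *edge*, and $(u,v)$ is an *arc*. Walks and forests refer to these undirected edges.

We say that $G$ *contains* $F$, written $F\sqsubseteq G$, if some injective map from $V(F)$ to $V(G)$ preserves all facts. A graph is *$B$-free* if it contains no member of the set $B$.

**Datalog and Monotonicity.** A class $P$ is *monotone* if every finite graph containing a member of $P$ is in $P$. Its *basis* is the set of its $\sqsubseteq$-minimal members, up to isomorphism.

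A *program* is a finite set of constant-free rules whose bodies are conjunctions of atoms and inequalities, and whose head is a fresh output predicate. Variables range over all vertices. For graph classification the head is nullary. Every program defines a monotone class. Conversely, a finite basis gives a program: each graph in it becomes a rule body, with one variable per vertex and inequalities between all variables.

**Graph Neural Networks.** A GNN $\mathcal N$ with $L\ge1$ layers starts from the one-hot encoding $\mathbf v_0$ of $\lambda(v)$ and computes

$$\mathbf v_\ell=\mathrm{comb}_\ell\Big(\mathbf v_{\ell-1},\ \big(\mathrm{agg}_\ell\{\!\{\mathbf u_{\ell-1}\mid \tau(v,u)=t\}\!\}\big)_t,\ \mathrm{read}_\ell\{\!\{\mathbf u_{\ell-1}\mid u\in V(G)\}\!\}\Big),$$

where $t$ ranges over arc labels. It accepts $G$ if $\mathrm{cls}(\mathrm{read}_{L+1}\{\!\{\mathbf v_L\mid v\in V(G)\}\!\})=1$. In general, all these functions are arbitrary. We call $\mathcal N$ *monotone* if the class it accepts is monotone. This places no condition on individual layers.

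A GNN is *semialgebraic* if it aggregates and reads out each coordinate by sum, mean or max (with value $0$ on the empty multiset), and $\mathrm{comb}_\ell$ and $\mathrm{cls}$ are given by first-order formulas over $(\mathbb R,+,\cdot,<)$. A *ReLU GNN* is the special case with sums, rational ReLU networks, and a threshold classifier.

**Colour Refinement.** Let $\mathrm{col}_0(v)=\lambda(v)$ and

$$\mathrm{col}_{\ell+1}(v)=\big(\mathrm{col}_\ell(v),\{\!\{(\tau(v,u),\mathrm{col}_\ell(u))\mid u\text{ a neighbour of }v\}\!\}\big).$$

Write $G\equiv_L G'$ if the two graphs have the same multiset of colours $\mathrm{col}_L$. In that case, by induction, $\mathbf v_\ell$ is the same function of $\mathrm{col}_\ell(v)$ in both graphs. Hence the class accepted by an $L$-layer GNN is *$L$-invariant*, that is, closed under $\equiv_L$ (Morris et al. 2019; Xu et al. 2019).

**Logical Tools.** We use the compactness and completeness theorems, ultraproducts, and two further standard facts (Chang and Keisler 1990). First, every infinite graph has a countably infinite elementary substructure. Second, it has an elementary extension that is *$\aleph_1$-saturated*: a set of formulas in finitely many variables, with countably many parameters, is satisfied by some tuple whenever each of its finite subsets is.

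The theory of $(\mathbb R,+,\cdot,<)$ is decidable, and its definable subsets of $\mathbb R$ are finite unions of points and intervals (Tarski 1951).

## 3 Shallow Graphs

In this section, we develop a replacement for unravelling that preserves the output of readout. The number of layers $L$ is fixed throughout.

**Definition 1.** A finite graph $G$ is *$(k,h)$-shallow* if there is a set $S$ of at most $k$ vertices such that $G-S$ is a rooted forest of height at most $h$.

Such a graph has a *tree encoding* over a finite alphabet. Enumerate $S$, and join the roots of the forest to an auxiliary root labelled by the graph induced on $S$. Label every other vertex by $\lambda$ and by the labels of its arcs to its parent and to $S$.

Finitely labelled rooted trees of bounded height are well-quasi-ordered by embedding (Ding 1992; Wałęga and Cuenca Grau 2026a). Hence *every infinite sequence of $(k,h)$-shallow graphs has a term that is contained in infinitely many terms*.

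**Patterns and Templates.** To cut an edge unnoticed, we will exchange it with an edge of a new tree that imitates its surroundings. Some vertices cannot be duplicated without changing the prediction, so the new trees must share them with the original graph. Patterns specify which vertices are shared.

**Definition 2.** A *pattern* of height $d$ has one of two forms.

1. An *anchor* $\langle t,i\rangle$ consists of an arc label $t$ and an index $i\ge1$.
2. A *free pattern* consists of an arc label $t$, a vertex label $\mu$ and, if $d>0$, a finite list of *children*, which are patterns of height $d-1$. Each child is flagged *single* or *repeated*. Anchor children are single and have distinct indices.

Let $\mathrm{ind}(\Pi)$ be the largest index occurring anywhere in $\Pi$, or $0$ if there is none.

In a graph with distinguished vertices $z_1,z_2,\dots$, an arc $(a,b)$ *fits* $\langle t,i\rangle$ if $\tau(a,b)=t$ and $b=z_i$. It *fits* a free pattern $\Pi$ if:

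- $\tau(a,b)=t$ and $\lambda(b)=\mu$;
- $b\notin\{z_1,\dots,z_{\mathrm{ind}(\Pi)}\}$; and
- when $d>0$, each neighbour $c\ne a$ of $b$ can be assigned a child that $(b,c)$ fits, with no single child assigned twice.

Fitting is first-order definable, since only boundedly many neighbours can go to single children. The second condition ensures that, below an imitation of $z_i$, only vertices of smaller index are shared.

The *unfolding* of a free pattern is a tree whose root has label $\mu$. Below the root we put one copy of the unfolding of each single free child, and countably infinitely many copies for each repeated child. The arc into each copy has that child's arc label. For each anchor child $\langle t,i\rangle$, the root also gets an arc labelled $t$ to $z_i$.

**Definition 3.** A *template* $T=(k,\mathcal P)$ consists of a number $k$ and a finite set $\mathcal P$ of pairs $(\Pi,\Pi')$. In each pair, both patterns are free, have height $L$ and indices at most $k$, and their arc labels are reverses of each other. The *double tree* of a pair consists of the two unfoldings, with an arc from the root of $\Pi'$ to the root of $\Pi$ carrying the arc label of $\Pi$.

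Let $\bar z=(z_1,\dots,z_k)$ be distinct vertices of $G$, forming the set $S$. The graph $G^T$ is obtained by adding to $G$ countably infinitely many copies of each double tree, attached to $S$ as the anchors prescribe. The new vertices are called *tree vertices*.

The tuple $\bar z$ is an *anchoring* of $T$ in $G$ if, for every arc $(u,v)$ of $G-S$, there is $(\Pi,\Pi')\in\mathcal P$ such that $(u,v)$ fits $\Pi$ and $(v,u)$ fits $\Pi'$ in $G^T$.

For example, let $G$ be a wheel with hub $z_1$. Its rim arcs fit a pattern that describes a path with edges to $z_1$, and $G^T$ adds infinitely many short fans at the hub. This one template works for wheels of all sizes.

Although $G^T$ is usually infinite, the properties we need can be expressed inside $G$.

**Lemma 4.** *Given a template $T$ and a finite set $B$ of finite graphs, one can compute a first-order sentence $\theta_{T,B}$ that holds in a finite or infinite graph $G$ exactly when $T$ has an anchoring in $G$ for which $G^T$ is $B$-free.*

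The proof is in Appendix A.1. We next show that suitable templates exist.

**Proposition 5.** *Let $P$ be monotone and $L$-invariant. Every finite or infinite $P$-free graph has an elementary extension $M$ with an anchoring of some template $T$ such that $M^T$ is $P$-free.*

*Proof sketch.* We draw the anchors from a countable elementary substructure $Z$ of a saturated extension. By saturation, finitely many patterns and anchors suffice. Every finite configuration outside $Z$ has infinitely many disjoint copies. Colour refinement cannot distinguish these copies from a cover of the configuration, and each finite part of the added trees lies in such a cover. Appendix A.2 gives the full proof. ∎

**Cutting a Graph.** An anchoring lets us make a finite graph shallow. It is equally important that a small part of the result can be traced back to a small part of $G^T$.

**Proposition 6.** *There is a computable non-decreasing function $c$ with the following property. For every finite graph $G$ with an anchoring of $T=(k,\mathcal P)$, there is a $(k,L+1)$-shallow graph $Y$ such that:*

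1. *$G\sqsubseteq G^+\equiv_L Y$ for some finite graph $G^+$;*
2. *for every $F\sqsubseteq Y$, there are graphs $K,K'$ with at most $c(k,L,|F|)$ vertices such that $F\sqsubseteq K'\equiv_L K\sqsubseteq G^T$.*

*Proof sketch.* For each edge of $G-S$, we grow a double tree whose roots have the colours of the edge's endpoints. Attaching these trees gives the anchors new neighbours, so every imitation of an anchor must grow too. This in turn creates new attachments. The index condition in Definition 2 stops the process after $(L+2)^k$ rounds, whatever the size of $G$.

We then exchange each edge with the central edge of its double tree, a switch of the kind used in locality arguments (Fagin, Stockmeyer, and Vardi 1995). Since the number of rounds is bounded, each new vertex depends on boundedly many vertices of $G$, which gives the second claim. Appendix A.3 gives the full proof. ∎

For a monotone $L$-invariant class $P$, the first claim says that $G\in P$ implies $Y\in P$. The second says that if $Y$ contains some $F\in P$, then $G^T$ contains a member of $P$ with at most $c(k,L,|F|)$ vertices.

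## 4 Computing Programs

In this section, we present the extraction algorithm and its consequences. Its termination relies on the following theorem.

**Theorem 7.** *Every monotone $L$-invariant class $P$ has a finite basis.*

*Proof.* Suppose that $G_1,G_2,\dots$ are pairwise non-isomorphic minimal members. Each $F\in P$ is contained in at most one of them, so a non-principal ultraproduct of the $G_n$ is $P$-free. Apply Proposition 5 to it, obtaining $M$ and $T=(k,\mathcal P)$.

Let $B_j$ consist of the members of $P$ with at most $j$ vertices, up to isomorphism. The sentence $\theta_{T,B_j}$ holds in $M$, and hence in some $G_{n_j}$. Proposition 6 turns $G_{n_j}$ into a $(k,L+1)$-shallow graph $Y_j\in P$.

Some term $F$ of the sequence $(Y_j)$ is contained in $Y_j$ for infinitely many $j$. For each such $j$, the graph $G_{n_j}^T$ contains a member of $P$ with at most $c(k,L,|F|)$ vertices. Once $j\ge c(k,L,|F|)$, this contradicts $B_j$-freeness. ∎

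**Testing Shallow Graphs.** On shallow graphs, we can cap multiplicities and evaluate the network as they tend to infinity. This kind of test goes back to Valk and Jantzen (1985).

**Lemma 8.** *Given a monotone semialgebraic GNN, numbers $k,h$, and a finite set $B$ of finite graphs, one can decide whether the GNN accepts a $B$-free $(k,h)$-shallow graph.*

The proof is in Appendix A.4.

**The Algorithm.** It remains to recognise when a set of rules is complete on all graphs. Templates provide the missing certificate.

**Theorem 9.** *There is an algorithm that halts on every semialgebraic GNN $\mathcal N$ and, if $\mathcal N$ is monotone, returns the basis of its class, and hence an equivalent program.*

*Proof.* Let $P$ be the class accepted by $\mathcal N$. Enumerate all triples consisting of a finite set $B\subseteq P$, a finite set $\mathcal T$ of templates, and a formal first-order proof. This is possible because membership in $P$ is decidable.

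For each triple, let $b\ge1$ bound the sizes of the graphs in $B$, and let $k$ bound the first components of the templates in $\mathcal T$. Check three conditions:

- **(C1)** The proof derives the sentence "if the graph is $B$-free, then $\bigvee_{T\in\mathcal T}\theta_{T,B}$".
- **(C2)** No $B$-free graph with at most $c(k,L,b)$ vertices is in $P$.
- **(C3)** No $B$-free $(k,L+1)$-shallow graph is in $P$.

Condition (C2) is checked exhaustively, and (C3) by Lemma 8. When all three hold, return the minimal members of $B$. In parallel, search for graphs $F\sqsubseteq G$ with $F\in P$ and $G\notin P$, and halt if a pair is found. This second search ensures termination on non-monotone inputs, so assume from now on that $P$ is monotone.

*Correctness.* Every graph containing a member of $B$ is in $P$. Suppose that some $G\in P$ is $B$-free. By (C1), some $T\in\mathcal T$ has an anchoring in $G$ for which $G^T$ is $B$-free. Let $Y\in P$ be given by Proposition 6. By (C3), $Y$ contains some $F\in B$. Hence $G^T$ contains a graph $K\in P$ with at most $c(k,L,b)$ vertices. By (C2), $K$ contains a member of $B$, a contradiction.

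*Termination.* Let $B$ be the basis of $P$, which is finite by Theorem 7. Then (C2) and (C3) hold for every $\mathcal T$. Every $B$-free graph, finite or infinite, is $P$-free, so by Proposition 5 it satisfies some $\theta_{T,B}$. By compactness, finitely many templates suffice for all $B$-free graphs. By completeness, the resulting sentence in (C1) has a proof. ∎

If the class is also preserved under arbitrary homomorphisms, deleting the inequalities from the program preserves equivalence.

**Verification.** The following consequences hold for graphs of unbounded size and degree, in exact arithmetic.

**Corollary 10.** *For monotone semialgebraic GNNs:*

1. *Containment and equivalence are decidable.*
2. *There is a computable function $f$ such that two networks with descriptions of length at most $s$ agree on all graphs whenever they agree on those with at most $f(s)$ vertices.*
3. *Given an $\exists^*\forall^*$ sentence $\varphi$, one can decide whether the network accepts every finite model of $\varphi$, and whether it rejects every one.*

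*Proof.* For (1), run the second network on the basis of the first.

For (2), run the algorithm on every description of length at most $s$, and let $f(s)$ bound the sizes of all graphs returned. Networks that agree up to this size accept each other's bases.

For (3), the program is an existential sentence $\psi$, so $\varphi\wedge\neg\psi$ and $\varphi\wedge\psi$ can be written in $\exists^*\forall^*$ form. Such a sentence has a model exactly when it has one consisting of its existential witnesses, or of a single vertex if there are none. ∎

**Vertex and Link Prediction.** A GNN computes an $m$-ary query by classifying the graph in which the queried vertices are marked by fresh unary predicates $X_1,\dots,X_m$. This includes networks whose messages depend on the queried vertices. It also includes scoring-function decoders, because the final readout can select the embeddings of the marked vertices. The query is *monotone* if injective homomorphisms map answers to answers.

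**Corollary 11.** *Every monotone query computed by a GNN has an equivalent program. For semialgebraic GNNs, the program is computable.*

*Proof.* Consider the graphs in which some marker occurs at least twice, together with the accepted graphs in which every marker occurs exactly once. This class is monotone. It is accepted by the GNN that additionally carries the marker bits to a final sum readout. Apply Theorem 7 or 9. Keep the basis graphs in which each marker occurs once, and move their marked vertices into the rule heads. ∎

## 5 Limits of Rule Extraction

In this section, we show that several natural strengthenings fail. The proofs are in Appendices A.5 to A.8.

**Monotonicity Must Be Assumed.** Theorem 9 cannot be extended to certify that its input is monotone. As in Benedikt et al. (2024), the obstacle is Hilbert's tenth problem.

**Proposition 12.** *It is undecidable whether a ReLU GNN, given with its signature, is monotone.*

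**No Modal Normal Form.** Wałęga and Cuenca Grau (2026b) show that every monotone local classifier is definable in graded modal logic and computable with non-negative weights. Both statements fail with readout, even if global counting modalities are added.

Call a GNN *layerwise monotone* if all its component functions are non-decreasing. Here vectors are ordered coordinatewise, and one multiset is below another if it can be injected into it without decreasing any element.

**Proposition 13.** *Some monotone ReLU GNN is equivalent to no $\mathrm C^2$ sentence and to no layerwise monotone GNN.*

**Embeddings.** A class is *preserved under embeddings* if it includes every finite graph that has a member as an induced subgraph. For local GNNs, this gives an existential definition. With readout, a variant of the counterexample of Tait (1959) becomes expressible, because linear orders can be recognised (Hauke and Wałęga 2026; Funk and Kojelis 2026).

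**Proposition 14.** *Some ReLU GNN accepts a class that is preserved under embeddings but is defined by no existential first-order sentence.*

**Subgraph GNNs.** A common step beyond colour refinement is to mark each vertex in turn, run a GNN, and pool the results (Frasca et al. 2022). The failure that Ajtai and Gurevich (1994) found for first-order logic already occurs here.

**Proposition 15.** *There is a ReLU GNN such that the class of graphs it accepts for some choice of one marked vertex is monotone and has an infinite basis.*

## 6 Conclusion

We showed that monotone semialgebraic GNNs with global readout can be translated effectively into non-recursive Datalog, and that their containment and equivalence are decidable. Preservation under injective homomorphisms or homomorphisms guarantees a finite program at graph level, whereas preservation under embeddings does not. The guarantee also fails once a network pools over marked copies of its input.

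Our algorithm relies on proof search, and we have no explicit bound on its running time or output size. It establishes decidability and is not a practical extraction method. We also do not characterise syntactically which programs arise from GNNs; by Proposition 13, such a syntax cannot be a fragment of $\mathrm C^2$. Both questions remain open.

## A Full Proofs

### A.1 Lemma 4

Expand $G^T$ with constants for $\bar z$ and a predicate for $V(G)$. The statement that $\bar z$ is an anchoring and $G^T$ is $B$-free is then a computable first-order sentence. Let $q\ge1$ bound its quantifier rank.

Define $G^{T,q}$ like $G^T$, but with $q$ copies wherever $G^T$ has infinitely many. Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game on these two structures. She answers vertices of $G$ by themselves, and maintains a level-by-level matching of the copies entered so far. When Spoiler enters a new copy, fewer than $q$ vertices have been played, so an unmatched copy of the same pair or child is available.

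The graph $G^{T,q}$ adds to $G$ a fixed finite set of vertices, with fixed facts among them and $\bar z$. Replace each quantifier by a quantifier over $V(G)$ and a finite case distinction over the added vertices. This gives a formula about $(G,\bar z)$. Quantifying existentially over distinct $\bar z$ yields $\theta_{T,B}$. ∎

### A.2 Proposition 5

If the graph is finite, let $\bar z$ list its vertices and take $\mathcal P=\emptyset$. Otherwise, let $M$ be an $\aleph_1$-saturated elementary extension. It is $P$-free, since containing a fixed finite graph is a first-order property. Let $Z=\{z_1,z_2,\dots\}$ be a countably infinite elementary substructure of $M$.

**Realised patterns.** An arc $(a,b)$ of $M$ *realises* an anchor if it fits it. It *realises* a free pattern if the two labels match, $b\notin Z$, and there are pairwise distinct neighbours $c\ne a$ of $b$, one for each single child and infinitely many for each repeated child, such that $(b,c)$ realises that child.

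We claim that, for each $d$, every arc $(a,b)$ both fits and realises some pattern of height $d$. If $b\in Z$, take an anchor. If $b\notin Z$ and $d=0$, take the two labels.

Otherwise, let $C$ be the set of neighbours of $b$ other than $a$. By induction, choose a pattern $\Pi_c$ of height $d-1$ for each arc $(b,c)$ with $c\in C$. Let $\mathcal A$ be the set of patterns chosen infinitely often; it includes no anchors. There are countably many patterns, so $C_0=\{c\in C\mid\Pi_c\notin\mathcal A\}$ is countable.

No vertex $x$ satisfies all of the following conditions: $x\in C$; $x\ne c$ for each $c\in C_0$; and $(b,x)$ does not fit $\Pi$ for each $\Pi\in\mathcal A$. By saturation, finitely many of these conditions are already unsatisfiable. So there are finite sets $C_1\subseteq C_0$ and $\mathcal A_1\subseteq\mathcal A$ such that $(b,c)$ fits a member of $\mathcal A_1$ for each $c\in C\setminus C_1$.

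Take the members of $\mathcal A_1$ as repeated children, and one single child $\Pi_c$ for each $c\in C_1$. The arc $(a,b)$ fits and realises the resulting pattern, proving the claim.

**The template.** Call a pair $(\Pi,\Pi')$ of free patterns of height $L$ *realised* if some arc realises $\Pi$ and its reverse realises $\Pi'$. By the claim, every arc with both ends outside $Z$, together with its reverse, fits a realised pair.

By saturation, there are a finite set $\mathcal P$ of realised pairs and a number $k$ such that $\mathcal P$ suffices for all arcs with both ends outside $S=\{z_1,\dots,z_k\}$. Increase $k$ to cover all indices in $\mathcal P$, and let $T=(k,\mathcal P)$.

Following the realisations down from the roots gives a map $\iota:M^T\to M$ such that:

- $\iota$ is the identity on $M$ and sends tree vertices outside $Z$;
- $\iota$ preserves vertex labels and sends arcs to arcs with the same label;
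- $\iota$ is injective on the neighbours of each vertex outside $S$.

**The tuple $\bar z$ is an anchoring.** Let $\Pi$ have indices at most $k$, and let $(x,y)$ be an arc of $M^T$. We show by induction on height that if $(\iota x,\iota y)$ fits $\Pi$ in $M$, then $(x,y)$ fits $\Pi$ in $M^T$. Applied to the arcs of $M-S$, this gives the anchoring.

Since $\iota y=z_i$ holds exactly when $y=z_i$, only the assignment of neighbours needs an argument. If $y\notin S$, pull back the assignment along $\iota$.

If $y\in S$, let $D$ be the set of neighbours $c$ of $y$ in $M$ such that $(y,c)$ fits no repeated child of $\Pi$. The set $D$ is finite and definable over $S$, so $D\subseteq Z$. Now consider a neighbour $c\ne x$ of $y$ in $M^T$.

- If $\iota c\notin D$, then $(y,c)$ fits a repeated child, by induction.
- If $\iota c\in D$, then $c=\iota c\in Z$. Also $c\ne\iota x$, since $\iota x\in Z$ would force $\iota x=x$. So $c$ was assigned a single child in $M$, and by induction it can keep that child.

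**The graph $M^T$ is $P$-free.** It suffices to consider finite induced subgraphs $K$ of $M^T$ that include $S$. Such a graph consists of a part $H$ in $M$ and a forest $F$ of $m$ tree vertices. We may assume $m\ge1$. Let $A$ be the subgraph of $M$ induced on $\iota(F)$, which is disjoint from $Z$.

We complete $F$ to an $m$-fold cover of $A$, as in Stallings (1983). Add vertices until the fibre over each $a\in V(A)$ has $m$ elements, all labelled $\lambda(a)$. For each edge $aa'$ of $A$, the edges of $F$ between the two fibres form a matching, by local injectivity. Extend it to a perfect matching with the same labels. Join each vertex over $a$ to $S$ as $a$ is joined in $M$. Together with $H$, this gives a graph $K_1\sqsupseteq K$.

Let $K_2$ consist of $H$ and $m$ disjoint copies of $A$, each joined to $S$ as $A$ is. By induction on $\ell$, each vertex of $H$ has the same colour $\mathrm{col}_\ell$ in $K_1$ and $K_2$, and all vertices over a given $a$ have one common colour in both graphs. Thus $K_1\equiv_L K_2$.

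Finally, $Z$ contains infinitely many pairwise disjoint copies of $A$ that avoid $S$ and have the same attachments to it. Indeed, given finitely many such copies, the existence of a further one is a first-order statement with parameters in $Z$. It is witnessed in $M$ by $A$, so it holds in $Z$. All but finitely many of these copies avoid $H$, and hence $K_2\sqsubseteq M$.

If $K$ were in $P$, then so would be $K_1$ and $K_2$, contradicting that $M$ is $P$-free. ∎

### A.3 Proposition 6

**Imitating walks.** For each edge $uv$ of $G-S$, reserve a separate copy of a double tree whose pair it fits. Write $r_{uv}$ for the root whose pattern is fitted by $(u,v)$, and $r_{vu}$ for the other root. Ancestors and descendants are taken within each half, and include the vertex itself.

We define a partial map $\rho$ from non-backtracking walks in $G^T$ to vertices, starting from $\rho(u,v)=r_{uv}$. We maintain the following invariant: if $\rho(w)$ is a tree vertex $y$ and $w=(x_0,\dots,x_d)$, then $(x_{d-1},x_d)$ fits the pattern at $y$, which has height $L+1-d$.

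If $d\le L$, fix an assignment witnessing this fit, and consider each neighbour $x\ne x_{d-1}$ of $x_d$.

- If $x$ is assigned an anchor, then $x\in S$. Set $\rho(wx)=x$ and do not extend this walk further.
- Otherwise, let $\rho(wx)$ be a child of $y$ that is the root of a copy of the assigned pattern. Use distinct children for distinct $x$, which is possible because $G^T$ is countable.

Each tree vertex $y$ in the range of $\rho$ comes from a unique walk $w(y)$. Its *depth* is the number of arcs of that walk, and $\sigma(y)$ is the walk's last vertex. Let $\sigma$ be the identity on $V(G)$.

**Growing the trees.** Let $G_0=G$. The subgraph $G_{t+1}$ of $G^T$ consists of:

- the graph $G$;
- all $y$ such that $w(y)$ is a walk in $G_t$, with the double-tree edges among them;
- all edges $yz$, with $z\in S$, such that $w(y)z$ is a walk in $G_t$ and $\rho(w(y)z)=z$.

These graphs are finite and increasing. Let $G^+$ be their union.

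Each $G_t$ is an induced subgraph of $G^+$. This is clear for $t=0$. If $y\in G_{t+1}$ is a tree vertex adjacent to $z\in S$ in $G^+$, then $\sigma(y)\in G_t$ is adjacent to $z$ in $G^+$. By induction it is so in $G_t$, and hence $yz$ is an edge of $G_{t+1}$.

Let $\beta(y)$ be the least $t$ with $y\in G_t$. For each tree vertex $y$ of $G^+$, we obtain

$$\beta(y)=1+\max\{\beta(x)\mid x\text{ lies on }w(y)\}.$$

In particular, $\beta$ does not decrease from a parent to a child. The construction also gives the following property.

> **(∗)** The map $\sigma:G^+\to G^+$ preserves vertex labels and sends arcs to arcs with the same label. If $y$ has depth at most $L$, then $\sigma$ maps the neighbours of $y$ bijectively onto those of $\sigma(y)$.

Indeed, the parent of $y$, or the opposite root if $y$ is a root, maps to the penultimate vertex of $w(y)$. Every other neighbour $x$ of $\sigma(y)$ has the unique preimage $\rho(w(y)x)$ among the neighbours of $y$.

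**Bounding the number of rounds.** The *rank* of a tree vertex $y$ of $G^+$ is the largest $i$ such that a descendant of $y$ is adjacent to $z_i$ in $G^+$, or $0$ if there is none. We need three facts.

*(a) Every $z_j$ on $w(y)$ has $j>\mathrm{rank}(y)$.* The pattern at each ancestor of $y$ has index at least $\mathrm{rank}(y)$. So the index condition in Definition 2 applies to every vertex of $w(y)$ after the first. The first vertex is outside $S$.

*(b) Every tree vertex on $w(y)$ has rank greater than $\mathrm{rank}(y)$ or is an ancestor of $\sigma(y)$.* A maximal run of tree vertices on $w(y)$ is a path in one double tree. Each vertex of the run is therefore an ancestor of its first or last vertex. The run is preceded by a vertex of $S$, and is followed by one unless it ends the walk. Now apply (a).

*(c) If $\sigma(y)$ is a tree vertex, then $\mathrm{rank}(\sigma(y))\ge\mathrm{rank}(y)$.* Let $i=\mathrm{rank}(y)>0$, and take a descendant $y'$ adjacent to $z_i$. Then $y'$ has rank $i$, and $\sigma(y)$ lies on $w(y')$. By (b), $\sigma(y)$ has rank greater than $i$ or is an ancestor of $\sigma(y')$, which is adjacent to $z_i$.

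Set $b_{k+1}=0$ and $b_i=1+(L+1)b_{i+1}$. We prove by downward induction on $i$ that $\beta(y)\le b_i$ whenever $\mathrm{rank}(y)\ge i$. The case $i=k+1$ is vacuous.

Let $\mathrm{rank}(y)\ge i$. For any vertex $x$, let $h(x)$ be the least $t$ with $\sigma^t(x)\in V(G)$. Note that $h(x)\le\beta(x)$, and that $h=1$ at roots.

Suppose that $y$ has a parent $y'$, and put $t=h(y')$. By (∗), $\sigma^t(y)$ is adjacent to $\sigma^t(y')\in V(G)$. If $\sigma^t(y)\in V(G)$, then $h(y)\le t$. Otherwise $\sigma^t(y')$ is some $z_j$. By (c), the tree vertex $\sigma^{t-1}(y')$ has rank at least $i$, so $j>i$ by (a). Thus $\sigma^t(y)$ has rank greater than $i$, and $h(y)\le t+b_{i+1}$.

All ancestors of $y$ have rank at least $i$, and there are at most $L$ steps from the root to $y$. Hence

$$h(y)\le1+Lb_{i+1}.$$

By (b), we have $\beta(y)\le1+\max\{b_{i+1},\beta(\sigma(y))\}$. By (c), this inequality can be iterated along $y,\sigma(y),\sigma^2(y),\dots$ until $V(G)$ is reached. It follows that $\beta(y)\le h(y)+b_{i+1}\le b_i$, completing the induction.

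Since $b_0\le t^*:=(L+2)^k$, we conclude that $G^+=G_{t^*}$, which is finite.

**Restricting the construction.** The *support* of $v\in V(G)$ is $\{v\}$. The support of a tree vertex $y$ is the union of the supports of the vertices on $w(y)$. Each walk has at most $L+2$ vertices, so each support has size at most $(L+2)^{t^*}$.

For a non-empty $X$ with $S\subseteq X\subseteq V(G)$, let $K_X$ be the subgraph of $G^+$ induced on the vertices whose support lies in $X$. A tree vertex $y$ of $G^+$ belongs to $K_X$ exactly when all vertices on $w(y)$ do. Consequently, (∗) holds within $K_X$. Counting walks gives $|K_X|\le a_{t^*}$, where

$$a_0=|X|,\qquad a_{t+1}=|X|+(L+1)a_t^{L+2}.$$

In $K_X$, we have $\mathrm{col}_\ell(y)=\mathrm{col}_\ell(\sigma(y))$ whenever $y$ has depth at most $L+1-\ell$. This follows from (∗) by induction on $\ell$, because each neighbour of $y$ is fixed by $\sigma$ or has depth at most one greater. In particular,

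$$\mathrm{col}_L(r_{uv})=\mathrm{col}_L(v)\quad\text{in }K_X$$

for every arc $(u,v)$ of $G-S$ with $u,v\in X$.

**Switching.** Obtain $Y$ from $G^+$ as follows. For every edge $uv$ of $G-S$, delete $uv$ and $r_{uv}r_{vu}$. Insert the arcs $(u,r_{uv})$ and $(v,r_{vu})$, with labels $\tau(u,v)$ and $\tau(v,u)$. Then $Y-S$ is a forest rooted at $V(G)\setminus S$, of height at most $L+1$.

Let $Y_X$ be the subgraph of $Y$ induced on $V(K_X)$. The roots $r_{uv},r_{vu}$ belong to $K_X$ exactly when $u,v\in X$. So $Y_X$ arises from $K_X$ by performing the switches for the edges within $X$.

Each switch replaces a neighbour by one that has the same colour $\mathrm{col}_L$ in $K_X$, and keeps the arc label. By induction on $\ell\le L$, every vertex has the same colour $\mathrm{col}_\ell$ in both graphs. Thus $K_X\equiv_L Y_X$.

Taking $X=V(G)$ proves the first claim. For the second, let $X$ consist of $S$ and the supports of the vertices in a copy of $F$ in $Y$. Then

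$$F\sqsubseteq Y_X\equiv_L K_X\sqsubseteq G^T.$$

We have $|X|\le k+|F|(L+2)^{t^*}$. Substituting this bound for $|X|$ in the recurrence for $a_{t^*}$ defines $c(k,L,|F|)$. ∎

### A.4 Lemma 8

Let $b\ge1$ bound the sizes of the graphs in $B$. In a tree encoding, define the *type* of a node bottom-up. It consists of the node's label and the number of its children of each type, capped at $b$. For given $k$ and $h$ there are finitely many types, and they can be listed.

Graphs whose encodings have the same root type contain the same graphs of size at most $b$. Indeed, a set of at most $b$ vertices and their ancestors uses at most $b$ children of any node. It can therefore be copied top-down from one encoding to the other, preserving types.

For a root type $\eta$ and $n\ge b$, let $E_\eta(n)$ be the graph obtained by reading every count equal to $b$ as $n$. It has root type $\eta$. Every graph of root type $\eta$ is contained in $E_\eta(n)$ for all large $n$. By monotonicity, the GNN accepts a $B$-free shallow graph exactly when, for some $\eta$, the graph $E_\eta(b)$ is $B$-free and $E_\eta(n)$ is accepted for all large $n$.

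It remains to decide the last condition. Partition the vertices of $E_\eta(n)$ into cells: one for each element of $S$, and one for each sequence of types along a path from the root. The list of cells is independent of $n$. Vertices in a cell are related by automorphisms, so they have equal features.

The size of each cell is a computable polynomial in $n$. So is the number of neighbours, with a given arc label, that a vertex in one cell has in another. Each of these polynomials is either zero or positive for all $n\ge b$. Sums and means are thus semialgebraic functions of $n$ and the cell features, and each maximum ranges over a fixed list of cells.

We can therefore compute a formula $\psi(n)$ over the reals that expresses acceptance of $E_\eta(n)$ at integers $n\ge b$. It defines a finite union of points and intervals, so it holds for all large integers exactly when it holds for all large reals. The latter is decidable by Tarski's theorem. ∎

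### A.5 Proposition 12

In this and the remaining proofs, successors and predecessors of a vertex are always distinct from it. We use that ReLU networks can compare integers and compute Boolean operations exactly.

Given an integer polynomial $p(x_1,\dots,x_m)$, take binary predicates $R_0,\dots,R_m$. Let $e_i$ be the number of $R_i$-facts that are not loops. If every vertex holds the value $x$, then summing over $R_i$-successors and applying a sum readout gives every vertex the value $e_ix$. So a ReLU GNN can accept exactly when

$$|p(e_1,\dots,e_m)|+e_0=0.$$

If $p$ has no root in $\mathbb N^m$, the network accepts nothing and is monotone. Otherwise, it accepts a graph that is rejected after an $R_0$-edge is added. The existence of such a root is undecidable (Matiyasevich 1993). ∎

### A.6 Proposition 13

A *link* from $y$ to $z$ is a vertex with $R_1$-successor $y$, its source, and $R_2$-successor $z$, its target. Let $P$ consist of the graphs in which some vertex has two $R_1$-successors or two $R_2$-successors, or there are three links with distinct sources and distinct targets. This class is monotone.

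**A ReLU GNN accepts $P$.** The first condition is a degree test. If it fails, the links are the edges of a bipartite multigraph on two copies of $V(G)$. By König's theorem, $G\notin P$ exactly when this multigraph has a vertex cover of size at most two.

The case without links is immediate. Otherwise, call an element *heavy* if it meets at least half of the links. Every cover of size at most two includes a heavy element. Each side has at most two heavy elements, and if it has two, they form a cover.

So such a cover exists exactly when, for one of the sides, deleting the links at its heavy elements leaves links that all meet a single element. This test only counts vertices satisfying Boolean conditions, locally or globally, and compares the counts.

**The separations.** For $t\ge2$, build two graphs with sources $y_0,\dots,y_t$ and targets $z_0,\dots,z_t$:

- $H_t$ has $t$ links from $y_i$ to $z_i$ for each $i\ge0$;
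- $G_t$ has $t$ links from $y_0$ to $z_i$ and $t$ links from $y_i$ to $z_0$ for each $i\ge1$.

Then $H_t\in P$ and $G_t\notin P$.

Each graph has three sorts of vertices: sources, targets and links. Each link has one source and one target, and each source or target meets at least $t$ links. Each vertex also has at least $t$ non-neighbours of every sort, other than itself. By induction, the truth of a $\mathrm C^2$ formula with quantifiers $\exists^{\ge j}$, $j\le t$, depends only on the sorts and atomic type of its arguments, in the same way in both graphs. Hence no $\mathrm C^2$ sentence defines $P$.

Finally, in $H_t$ all vertices of a sort have equal features. The graph $G_t$ has at least as many vertices of each sort, and each has at least as many neighbours with each arc label. By induction on layers, a layerwise monotone GNN gives every vertex of $G_t$ a feature at least that of its sort in $H_t$. If it accepts $H_t$, it also accepts $G_t$. ∎

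### A.7 Proposition 14

Use binary predicates $<$ and $\mathrm{Succ}$, and unary predicates $\mathrm{Min}$ and $\mathrm{Max}$. Call a graph *orderly* if $<$ is a strict linear order, $\mathrm{Succ}$ only relates elements to their immediate successors, and $\mathrm{Min}$ and $\mathrm{Max}$ hold at most at the least and greatest element, respectively. Call it *full* if it is orderly and all these permitted facts are present. Let $P$ consist of the graphs that are full or not orderly.

Every induced subgraph of an orderly graph is orderly. If the subgraph is full, it includes the least element, the greatest, and a $\mathrm{Succ}$-path between them, so it is the whole graph. Thus $P$ is preserved under embeddings, and full graphs of all sizes are minimal in $P$ under induced subgraphs. The minimal models of an existential sentence have bounded size, so no such sentence defines $P$.

A ReLU GNN accepts $P$ as follows. It obtains $n=|G|$, $n^2$ and $n^3$ by sum readouts, and checks from labels and degrees that $<$ is a tournament. A transitive triple spans one directed path of length two, and a cyclic triple spans three. So the tournament is transitive exactly when there are $\binom n3$ such paths, which two aggregations and a readout can count. This is the count used by Funk and Kojelis (2026).

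Each vertex then computes its position as its number of $<$-predecessors. It checks that it has no $\mathrm{Succ}$-loop and at most one $\mathrm{Succ}$-successor, whose position it obtains by a sum. The remaining conditions are comparisons of positions and counts. ∎

### A.8 Proposition 15

Use the predicates $<$, $\mathrm{Succ}$ and $\mathrm{Min}$. A *chain* is a sequence of distinct vertices $c_0,\dots,c_n$ with $\mathrm{Min}(c_0)$, with $\mathrm{Succ}(c_j,c_{j+1})$ for all $j<n$, and with $c_i<c_j$ for all $i<j$. It is *spoiled* if $x<c_n$ for some vertex $x$ outside it. A graph is *faulty* if $<$ is not asymmetric or some vertex has two $\mathrm{Succ}$-predecessors.

Let $P$ consist of the graphs that are faulty or have a spoiled chain. This class is monotone. For each $n$, consider the graph consisting only of a chain $c_0,\dots,c_n$ and one further fact $x<c_n$. Its chains are the initial segments, and only the longest is spoiled. So this graph is minimal in $P$, and the basis is infinite.

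Faultiness is a local test, so assume that $G$ is not faulty. For a vertex $b$, let $D_b=\{b\}\cup\{y\mid y<b\}$. Call $b$ *clean* if $D_b$ is the vertex set of a chain ending in $b$. Then $G$ has a spoiled chain exactly when one of the following holds:

1. some $\mathrm{Min}$-vertex has a $<$-predecessor;
2. some clean $b$ has a $\mathrm{Succ}$-successor whose set of $<$-predecessors strictly includes $D_b$.

Each condition exhibits a spoiled chain. Conversely, take a shortest spoiled chain $c_0,\dots,c_n$. If $n=0$, then (1) holds. Otherwise $c_0,\dots,c_{n-1}$ is not spoiled, so $c_{n-1}$ is clean and (2) holds.

With $b$ marked, a ReLU GNN computes membership in $D_b$, its size, and the value $r(v)=|\{y\in D_b\mid y<v\}|$ at every vertex. We claim that $b$ is clean exactly when each $v\in D_b$ either satisfies $r(v)=0$ and $\mathrm{Min}(v)$, or has a $\mathrm{Succ}$-predecessor $v'\in D_b$ with $r(v')=r(v)-1$.

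Necessity follows from asymmetry. For sufficiency, put $n=|D_b|-1=r(b)$. Following predecessors from $b$ lists all of $D_b$ as $c_n,\dots,c_0$, with $r(c_j)=j$ and $\mathrm{Min}(c_0)$. By asymmetry and downward induction on $j$, the $<$-predecessors of $c_j$ in $D_b$ are exactly $c_0,\dots,c_{j-1}$. So these vertices form a chain.

Since $\mathrm{Succ}$-predecessors are unique, $r(v')$ is available as a sum, and the network can test whether $b$ is clean. Condition (2) then asks for a $\mathrm{Succ}$-successor $v$ of the marked vertex with $r(v)=|D_b|$ and more than $|D_b|$ predecessors under $<$. The network accepts if the graph is faulty, if (1) holds, or if (2) holds for the marked vertex. It accepts for some marking exactly when $G\in P$. ∎
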